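# Inscribed-Ball Conditional Gradient Methods: Optimal Linear-Oracle Complexity for Nonconvex Optimization over Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional gradient methods reach Frank–Wolfe gap $\epsilon$ on a smooth nonconvex problem with $\mathcal O(\epsilon^{-2})$ calls to a linear minimization oracle (LMO). We show that over $q$-uniformly convex sets the optimal number of calls is $\Theta(\epsilon^{-2+1/q})$. This is $\Theta(\epsilon^{-3/2})$ for strongly convex sets and $\Theta(\epsilon^{-5/3})$ for the class that contains $\ell_3$ balls. The bounds are dimension-free and need no lower bound on the gradient norm.

The upper bound is attained by IBCG (Inscribed-Ball Conditional Gradient), which uses the LMO to move a ball inside the feasible set and takes gradient steps within that ball. All its iterates are feasible, and it uses the optimal $\mathcal O(\epsilon^{-2})$ gradients. The same LMO bound holds for finite-sum and stochastic problems, with the standard sample complexities up to logarithms. The matching lower bound holds for randomized algorithms with any finite number of gradient queries. Methods confined to the convex hull of their LMO answers need $\Omega(\epsilon^{-2})$ calls even on a Euclidean ball.

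## 1 Introduction

We consider the problem
$$
\min_{x\in\mathcal X} f(x),\tag{1}
$$
where $\mathcal X$ is a compact convex subset of a Euclidean space and $f$ is smooth and possibly nonconvex. The set is accessed through an LMO. Either $\nabla f$ is available exactly, or
$$
f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{(finite-sum)},\qquad f(x)=\mathbb E_\xi[f(x;\xi)]\quad\text{(expectation)}.
$$

**Motivation.** The Frank–Wolfe (FW) method reaches gap $\epsilon$ after $\mathcal O(LD^2\Delta/\epsilon^2)$ iterations [14]. Here $L$ is the smoothness constant, $D$ the diameter and $\Delta$ the initial suboptimality. Yuan [22] gives adaptive methods with the rate $\epsilon^{-2}$, treats that rate as the optimal benchmark, and takes optimization over an $\ell_3$ ball as one of two main applications.

An FW iteration uses one gradient and one LMO call, and the lower bounds behind this benchmark count gradients. For convex objectives, curvature of the feasible set is known to reduce the number of LMO calls substantially. For nonconvex objectives the usual argument breaks down, because curvature helps an FW step only in proportion to $\|\nabla f\|$. The gradient can remain of order $\epsilon$ along the whole trajectory. We determine how much curvature helps when nothing is assumed about the gradient norm.

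**Contributions.** Let $\mathcal X$ be $q$-uniformly convex with length scale $R$ (Assumption 1).

**(a) A faster method.** IBCG needs
$$
\mathcal O\Big(\frac{\Delta}{\epsilon}\Big(\frac{LR^2}{\epsilon}\Big)^{1-1/q}\Big)\tag{2}
$$
LMO calls and $\mathcal O(LD^2\Delta/\epsilon^2)$ gradients for small $\epsilon$ (Theorem 3). It never evaluates $f$. The LMO bound is unchanged in the finite-sum and expectation settings (Theorem 5).

**(b) A matching lower bound.** For every $q\ge2$, the bound (2) is optimal up to a constant depending only on $q$ (Theorem 9). This holds for randomized algorithms that may query $f$ and $\nabla f$ at any finite number of points, feasible or not.

**(c) A separation from existing methods.** A method that stays in the convex hull of its starting point and its LMO answers cannot improve on $\epsilon^{-2}$ (Proposition 10). This class includes FW, its away-step and fully corrective variants, and the methods of [22].

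**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes IBCG and Section 5 bounds its complexity. Section 6 gives the lower bounds, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

**Nonconvex Conditional Gradient Methods.** The $\mathcal O(\epsilon^{-2})$ guarantee for the FW method [8, 12] is due to Lacoste-Julien [14]. Minibatch and variance-reduced versions [20, 23] keep $\mathcal O(\epsilon^{-2})$ LMO calls. They use $\mathcal O(N+\sqrt N\epsilon^{-2})$ component gradients for finite sums, and $\mathcal O(\epsilon^{-4})$ or $\mathcal O(\epsilon^{-3})$ stochastic gradients for expectations. Yuan [22] studies these settings without knowledge of $L$. Our variance-reduced estimator is SPIDER [7].

**Convex Objectives over Curved Sets.** Faster FW rates over strongly and uniformly convex sets appear in [15, 9, 13], and lower bounds in [10, 11]. The preprint [24] obtains the optimal rate $T^{-4}$ over strongly convex sets and shows that fully corrective FW is limited to $T^{-2}$. These results require convexity of $f$.

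**Nonconvex Objectives over Curved Sets.** Rector-Brooks et al. [19] obtain an $\mathcal O(1/T)$ rate whose constant depends on a lower bound for the gradient norm, which they seek to enforce by perturbing $f$. Maskan et al. [16] obtain $\mathcal O(\epsilon^{-3/2})$ LMO calls over strongly convex sets for a proximal-type gap. At interior points that gap can be of the order of the square of the FW gap, so their bound does not imply ours.

**Saving Oracle Calls.** Lazy methods [3] skip LMO calls by reusing earlier answers. Optimizing over inner balls is the idea of the moving balls method [2], which builds the balls from explicit smooth constraints. Logarithmic potentials for approximate stationarity are standard in interior-point methods [21]. IBCG combines these two ideas, but certifies and moves its ball using LMO answers alone.

**Lower Bounds.** We use the randomly rotated chain technique of Carmon et al. [5]. Arjevani et al. [1] extended it to stochastic gradients, and Buzaglo and Kornowski [4] adapted it to the FW gap. These works bound gradient calls. In our chain, gradient queries alone cannot reveal the next link.

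To our knowledge, no dimension-free bound below $\epsilon^{-2}$ was known for the FW gap over curved sets without a further assumption on $f$.

## 3 Assumptions and Preliminaries

All norms are Euclidean unless marked, $B(c,r)$ is a closed ball, and $y_+=\max\{y,0\}$.

• **Assumptions.**

**Assumption 1 (Feasible Set).** The compact convex set $\mathcal X$ is *$(R,q)$-uniformly convex* for known $R>0$ and $q\ge2$. That is, for all $u,v\in\mathcal X$ and $\eta\in[0,1]$,
$$
B\Big((1-\eta)u+\eta v,\ \eta(1-\eta)\frac{\|u-v\|^q}{R^{q-1}}\Big)\subseteq\mathcal X .
$$

The case $q=2$ is strong convexity. Applying the definition to a diameter gives $\operatorname{diam}\mathcal X\le2R$, so we fix a known $D$ with $\operatorname{diam}\mathcal X\le D\le 2R$. It suffices to check midpoints: by convexity, a ball of radius $d$ at $\eta=1/2$ gives one of radius $2\eta(1-\eta)d$ at every $\eta$.

**Assumption 2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathcal X$. We are given $x_{\rm init}\in\mathcal X$ with $f(x_{\rm init})-f_*\le\Delta$, where $f_*=\min_{\mathcal X}f$.

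**Assumption 3 (Sampling).** In the finite-sum setting, each $\nabla f_i$ is $L$-Lipschitz on $\mathcal X$. In the expectation setting, $\nabla f(x;\xi)$ is unbiased with variance at most $\sigma^2$. We call this *average smoothness*. *Individual smoothness* means that $\nabla f(\cdot;\xi)$ is also $L$-Lipschitz almost surely.

• **Linear Minimization Oracle.** A call $\mathrm{LMO}(g)$ returns a point of $\arg\min_{v\in\mathcal X}\langle g,v\rangle$.

• **Stationarity Measure.** The FW gap is $\mathcal G(x)=\max_{v\in\mathcal X}\langle\nabla f(x),x-v\rangle$. The goal is a point $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$. We assume $\epsilon\le LD^2$.

## 4 The Proposed Algorithm

Set
$$
\tau=\frac\epsilon8,\qquad \delta=\sqrt{\frac\epsilon L},\qquad \kappa=\frac{\epsilon}{32D}.
$$
IBCG maintains an iterate $x$ and a ball $B(c,r)$. The state $(x,c,r)$ is *admissible* if $r>0$, $B(c,r)\subseteq\mathcal X$ and $\|x-c\|\le r/2$. The method decreases the potential
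$$
\mathcal P(x,c,r)=f(x)+4\tau\frac{\|x-c\|^2}{r^2}+\tau\ln\frac Rr .
$$
An admissible state has $r\le R$, so $\mathcal P\ge f_*$.

### 4.1 Moving the Iterate

While the ball is fixed, $x$ can move inside it without any LMO call. The method takes proximal gradient steps on $\mathcal P$ until they stall. At that point $x-c$ is approximately a positive multiple of $-\nabla f(x)$.

### 4.2 Moving the Ball

The method then calls the LMO and moves the ball toward the answer $v$. If $v$ is close to $x$, the step pays little in second-order terms and makes more progress than the worst-case FW step. If $v$ is far away, uniform convexity certifies additional radius, which lowers the logarithmic term.

A small ball carries $x$ with it, at curvature cost $L$. A large ball moves alone, at the smaller curvature cost $\epsilon/r^2$.

---

**Algorithm 1: IBCG for Problem (1)**

**Initialization.** Obtain an estimate $g$ of $\nabla f(x_{\rm init})$. Let $v=\mathrm{LMO}(g)$ and $\ell=\|v-x_{\rm init}\|$. If $\ell\le\kappa/L$, return $v$. Otherwise set
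$$
\eta=\frac{\kappa}{2L\ell},\qquad x_0=c_0=x_{\rm init}+\eta(v-x_{\rm init}),\qquad r_0=\frac{\eta\ell^q}{2R^{q-1}}.
$$

**For** $t=0,1,2,\dots$

**S1)** Obtain an estimate $g_t$ of $\nabla f(x_t)$ and compute
$$
y_t=\arg\min_{y\in B(c_t,r_t/2)}\ \langle g_t,y\rangle+L\|y-x_t\|^2+4\tau\|y-c_t\|^2/r_t^2 .
$$

**S2)** If $\|y_t-c_t\|=r_t/2$, go to the next iteration with state $(y_t,y_t,r_t/2)$. Otherwise, if $\|y_t-x_t\|>\kappa/L$, go to the next iteration with state $(y_t,c_t,r_t)$.

**S3)** Let $v_t=\mathrm{LMO}(g_t)$. If $\langle g_t,y_t-v_t\rangle\le5\tau$, return $y_t$.

**S4)** With $\ell=\|v_t-y_t\|$ and $\bar r=\max\{r_t,\delta\}$, set
$$
\omega=\frac{(\ell-2r_t)_+^q}{2R^{q-1}},\qquad \theta_t=\min\Big\{1,\frac{(\bar r+\omega)^2}{16\ell^2}\Big\},\qquad\lambda=\frac{\theta_t\bar r}{\bar r+\omega},
$$
$$
c_{t+1}=\frac{c_t+\lambda v_t}{1+\lambda},\qquad r_{t+1}=\frac{r_t+\lambda\omega}{1+\lambda},\qquad
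x_{t+1}=\begin{cases}y_t,&r_t\ge\delta,\\[2pt] \dfrac{y_t+\lambda v_t}{1+\lambda},&r_t<\delta.\end{cases}
$$

---

Step S1 has a closed form: $y_t-c_t$ is the vector $(L(x_t-c_t)-g_t/2)/(L+4\tau/r_t^2)$, shortened to length $r_t/2$ if necessary. An iteration therefore needs only a constant number of vector operations besides its oracle calls.

## 5 Oracle Complexity

**Notation.** Write $\mathcal P_t=\mathcal P(x_t,c_t,r_t)$, and put $\theta_t=0$ if iteration $t$ does not reach S4. A gradient estimate is *accurate* if its error has norm at most $\kappa$. Define
$$
\rho=(\delta R^{q-1})^{1/q},\qquad \bar\Delta=\Delta+q\epsilon\ln\frac{64LR^2}{\epsilon},
$$
$$
\mathcal K=\frac{\min\{D,\rho\}^2}{\delta^2}=\min\Big\{\frac{LD^2}\epsilon,\Big(\frac{LR^2}\epsilon\Big)^{1-1/q}\Big\}.
$$

### 5.1 Initial Analysis

The first lemma bounds the progress made by one LMO call. It does not involve the size of the gradient.

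**Lemma 1** (Ball Update, Proof in Appendix C.1). *Suppose iteration $t$ starts from an admissible state and executes S4.*

*(a) The new state is admissible, whatever $g_t$ is.*

*(b) If $g_t$ is accurate, then $\mathcal P_{t+1}\le\mathcal P(y_t,c_t,r_t)-\tau\theta_t/4$ and $L\|x_{t+1}-y_t\|^2\le\tau\theta_t/2$.*

*(c) $\theta_t\ge\max\{\delta^2/(16D^2),\ \delta^2/(1024\rho^2)\}$.*

The initial state is admissible and S2 preserves admissibility. Hence all iterates are feasible. The next lemma covers all three kinds of iteration.

**Lemma 2** (Descent, Proof in Appendix C.2). *If $g_t$ is accurate and iteration $t$ does not return, then*
$$
\mathcal P_t-\mathcal P_{t+1}\ \ge\ \frac L4\|y_t-x_t\|^2+\frac{\kappa^2}{4L}+\frac{\tau\theta_t}8 .
$$

### 5.2 Analysis for the Deterministic Setting

Summing Lemma 2 bounds gradient calls and LMO calls separately.

**Theorem 3** (Proof in Appendix C.3). *Let Assumptions 1 and 2 hold and let all gradient estimates be accurate. Then IBCG returns $x\in\mathcal X$ with $\mathcal G(x)\le\epsilon$ after at most*
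$$
\bar T:=2+\frac{2^{12}LD^2\bar\Delta}{\epsilon^2}\ \text{ gradient estimates}\qquad\text{and}\qquad 2+\frac{2^{16}\,\mathcal K\bar\Delta}{\epsilon}\ \text{ LMO calls}.
$$
*Moreover, $\sum_t\|x_{t+1}-x_t\|^2\le8\bar\Delta/L$.*

**Remark.** The LMO bound is $\mathcal O(L\min\{D,\rho\}^2\bar\Delta/\epsilon^2)$. The diameter in the classical bound is thus replaced by $\rho$, the chord length at which uniform convexity guarantees depth of order $\sqrt{\epsilon/L}$.

As in [22], both $L$ and function values can be dispensed with.

**Corollary 4** (Proof in Appendix C.4). *With exact gradients, a restarted version of IBCG that knows only $R,q,D,\epsilon$ attains both oracle bounds of Theorem 3 with $\Delta=LD^2$, up to absolute constants.*

### 5.3 Analysis for the Finite-Sum and Expectation Settings

The bound on the squared steps in Theorem 3 allows variance reduction.

**Theorem 5** (Proof in Appendix C.5). *Let Assumptions 1–3 hold, with their constants known, and let $\zeta\in(0,1)$. The estimates $g_t$ can be chosen so that all conclusions of Theorem 3 hold with probability at least $1-\zeta$, using the following numbers of sampled gradients:*

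*(a) $\tilde{\mathcal O}(N+\sqrt N\,\bar T)$ in the finite-sum setting;*

*(b) $\tilde{\mathcal O}((1+\sigma^2D^2/\epsilon^2)\,\bar T)$ under average smoothness;*

*(c) $\tilde{\mathcal O}(\sigma^2D^2/\epsilon^2+(1+\sigma D/\epsilon)\,\bar T)$ under individual smoothness.*

*Here $\tilde{\mathcal O}$ hides powers of $\ln(\bar T/\zeta)$.*

**Remark.** In $\epsilon$, these are the rates $N+\sqrt N\epsilon^{-2}$, $\epsilon^{-4}$ and $\epsilon^{-3}$ of [20, 22, 23]. The number of LMO calls is $\mathcal O(\epsilon^{-2+1/q})$ in every case.

## 6 Lower Bounds

An algorithm knows $L,R,q,\Delta,\epsilon$ and $x_{\rm init}$. It may use randomness, call the LMO on arbitrary vectors, and make *first-order queries* for $(f(x),\nabla f(x))$ at arbitrary points. In the hard instances, $f$ is $L$-smooth on the whole space. Constants $C_q,c_q$ depend only on $q$ and may change from line to line.

### 6.1 The Hard Instance

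The feasible set has a ridge along a hidden subspace $\mathbf b=U\mathbf a$. The objective is a chain of links. The gradient reveals the direction $\mathbf u_i$ of the current link, but the next link opens only after a move along $U\mathbf u_i$. Only the LMO reveals that vector.

Uniform convexity creates two difficulties. First, it lets the algorithm leave the ridge cheaply, so we must exclude stationary points off the ridge. The term involving $H$ below does this. Second, for $q>2$ the ridge is flat enough only near its centre. We therefore group the links into blocks and switch off each finished block with a variable $t_k$.

**Scalar functions.** Let $\varphi(y)=\int_0^y\min\{u_+,1\}\,du$ and $\Lambda(y)=y-\varphi(y-1)$. Fix nondecreasing functions $\Psi,\Phi,\Theta$ with bounded Lipschitz derivatives such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$.
- $\Phi$ is bounded and nonnegative, $\Phi'\ge1$ on $[-2,5]$, and $\Phi'=0$ on $[6,\infty)$.
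- $\Theta(0)=0$, $\Theta'\ge1$ on $(-\infty,-1]\cup[1,2]$, and $\Theta'=0$ on $[-\frac12,\frac12]\cup[6,\infty)$.

**Coordinates.** Let $W\ge2$ be even, let $s=W^{1/4}$, and let $m$ be an integer with
$$
1\le m\le W^{1/(2q-2)}.\tag{3}
$$
The links are the pairs $i=(k,j)$ with $1\le k\le m$ and $1\le j\le W$, ordered lexicographically. Take an orthogonal matrix $U\in\mathbb R^{n\times n}$ and two orthonormal systems $(\mathbf u_i)$ and $(\mathbf w_k)$ in $\mathbb R^n$. For $x=(\mathbf a,\mathbf b,\mathbf t,z)\in\mathbb R^{3n+1}$, put
$$
a_i=\langle\mathbf a,\mathbf u_i\rangle,\qquad b_i=\langle\mathbf b,U\mathbf u_i\rangle,\qquad t_k=\langle\mathbf t,\mathbf w_k\rangle/\sqrt W .
$$
We use the conventions $b_{k,0}=2$, $t_0=2$ and $t_{m+1}=0$.

**Objective.** Define
$$
Y_k=\frac2W\sum_{j=1}^W\Psi(b_{k,j}),\qquad G_k=\sum_{j=1}^W\Psi(b_{k,j-1})\Phi(a_{k,j})+W\Psi(Y_k)\Phi(t_k),
$$
$$
\chi_k=\Psi(t_{k-1})(1-\Psi(t_k)),\qquad H=\sum_i\varphi\big(a_i-\varphi(b_i-2)-4\big).
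$$
With $K=1+2\|\Psi'\|_\infty\|\Phi\|_\infty$, let
$$
f_0=10sz-s^2\Lambda(H/s^2)+\sum_i\varphi(-a_i-1)-\sum_{k=1}^m\Big[\chi_kG_k+W\Psi(t_{k+1})\Phi(t_k)+KW\Theta(t_k)\Big].
$$
The partial derivatives of $G_k$ in the variables $a_i,b_i$ lie in $[0,C_0]$ for an absolute constant $C_0\ge1$. Each vanishes when its own variable is at least $6$.

**Feasible set.** Let $C_1=48C_0+3$ and define $S$ by $S^{q-1}=20\,C_1^q\,W^{q/2-1/4}$. Set
$$
\hat{\mathcal X}=\{x:|z|+\Gamma(x)\le S\},\qquad \Gamma(x)=\|\mathbf b-U\mathbf a\|+\frac{\|(\mathbf a,\mathbf b)\|^q+\|\mathbf t\|^q}{S^{q-1}} .
$$
Then $\hat{\mathcal X}\subseteq B(0,\sqrt3S)$. We start at $x_{\rm init}=0$ and set $\mathrm{LMO}(0)=0$. Finally, let
$$
\hat f(x)=\big(1-\Psi(\|x\|/S-1)\big)f_0(x).
$$
This function equals $f_0$ on $B(0,2S)$ and vanishes outside $B(0,3S)$.

### 6.2 Analysis of the Hard Instance

We show that the instance is valid, that every approximate stationary point lies at the end of the chain, and that reaching the end takes many LMO calls.

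**Lemma 6** (Proof in Appendix D.1).

*(a) $\hat f$ is $L_0$-smooth for an absolute constant $L_0$, and $\hat f(0)-\min_{\hat{\mathcal X}}\hat f\le C_qmW$.*

*(b) $\hat{\mathcal X}$ is $(C_qS,q)$-uniformly convex.*

*(c) The LMO answer to $g=(g_a,g_b,g_t,g_z)$ is a function of $g$, $Ug_a$ and $U^\top g_b$.*

**Lemma 7** (Proof in Appendix D.2). *Every $x\in\hat{\mathcal X}$ with $t_m<2$ has FW gap at least $\sqrt W/2$.*

**Lemma 8** (Proof in Appendix D.3). *Draw $U$, $(\mathbf u_i)$ and $(\mathbf w_k)$ independently and uniformly, with $n\ge C(M+1)S^2(mW)^3$ for a large absolute constant $C$. Suppose an algorithm makes at most $M$ first-order queries and fewer than $mW/2$ LMO calls. Then, with probability at least $3/4$, its output is infeasible or has $t_m<1/2$.*

Rescaling gives the main lower bound.

**Theorem 9** (Proof in Appendix D.4). *For each $q\ge2$ there is $c_q>0$ with the following property. Suppose*
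$$
Q:=\frac{LR^2}{\epsilon}\ge\frac1{c_q},\qquad \epsilon Q^{1-1/q}\le\Delta\le LR^2 .
$$
*Consider any randomized algorithm that makes at most $M<\infty$ first-order queries and fewer than*
$$
c_q\,\frac\Delta\epsilon\Big(\frac{LR^2}\epsilon\Big)^{1-1/q}
$$
*LMO calls. There is an instance satisfying Assumptions 1 and 2, of dimension polynomial in $M$ and $Q$, on which the algorithm returns a feasible point of gap at most $\epsilon$ with probability at most $1/4$.*

**Remark.** For fixed $L$, $R$ and $0<\Delta\le LR^2$, the hypotheses hold for all small $\epsilon$. They also imply $\bar\Delta\le C_q\Delta$. Theorems 3 and 9 therefore match in $L$, $R$, $\Delta$ and $\epsilon$, with no logarithmic gap.

### 6.3 Gradient Calls and Convex-Hull Methods

A *hull method* makes all its first-order queries, and chooses its output, in the convex hull of $x_{\rm init}$ and its earlier LMO answers. The following is a direct adaptation of [5, 4].

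**Proposition 10** (Proof in Appendix D.5). *Let $\epsilon\le\Delta\le LR^2$, with $LR^2/\epsilon$ sufficiently large. Let $\mathcal X=B(0,R/2)$ in sufficiently high dimension; this set is $(R,q)$-uniformly convex for every $q\ge2$. To succeed with probability above $1/4$ for every objective satisfying Assumption 2:*

*(a) every algorithm needs $\Omega(LR^2\Delta/\epsilon^2)$ first-order queries;*

*(b) every hull method needs $\Omega(LR^2\Delta/\epsilon^2)$ LMO calls.*

Thus IBCG is optimal for both oracles at once over the class of $(R,q)$-uniformly convex sets, and leaving the convex hull is necessary.

## 7 Conclusions

Uniform convexity of the feasible set lowers the LMO complexity of nonconvex optimization to $\Theta(\epsilon^{-2+1/q})$, with no increase in the order of the gradient complexity.

The results have three limits. IBCG needs a valid pair $(R,q)$ to guarantee feasibility. It does not cover sets with flat faces, such as the nuclear norm ball. It also omits the general convex term allowed in [22], since that term could be the indicator of an arbitrary convex subset and so remove the curvature. The best complexity for a Lipschitz convex term remains to be determined.

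# Appendix

Appendix A treats $\ell_p$ balls and Appendix B lists standard tools. Appendices C and D contain the proofs for Sections 5 and 6.

## A Motivating Application: the $\ell_p$ Ball

Let $\mathcal X=\{x\in\mathbb R^n:\|x\|_p\le b\}$ with $2\le p<\infty$. Its Euclidean diameter is $D=2bn^{1/2-1/p}$, and $(2b/D)\|x\|\le\|x\|_p\le\|x\|$. Clarkson's inequality [6] states that
$$
\Big\|\frac{u+v}2\Big\|_p^p+\Big\|\frac{u-v}2\Big\|_p^p\le\frac{\|u\|_p^p+\|v\|_p^p}{2}.
$$
For $u,v\in\mathcal X$ it gives $\|(u+v)/2\|_p\le b-(b/p)(\|u-v\|/D)^p$. Hence Assumption 1 holds with $q=p$ and $R^{p-1}=pD^p/(2b)$, and IBCG makes
$$
\mathcal O\Big(\frac{LD^2\bar\Delta}{\epsilon^2}\Big(\frac{\epsilon}{Lb^2}\Big)^{1/p}\Big)
$$
LMO calls. The factor $(\epsilon/(Lb^2))^{1/p}$ gained over the classical bound does not depend on $n$. For $p=3$, the case used in [22], the rate is $\epsilon^{-5/3}$.

## B Supporting Lemmas

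**Lemma 11** ([18]). *Let $M_j$ be a martingale in a Euclidean space with $M_0=0$ and $\|M_j-M_{j-1}\|\le d_j$ almost surely, for constants $d_j$. Then $\Pr(\sup_j\|M_j\|\ge u)\le2\exp(-u^2/(2\sum_jd_j^2))$.*

**Lemma 12** ([17]). *The mean of a random vector with variance at most $\sigma^2$ can be estimated within distance $u$, with probability at least $1-\zeta$, from $\mathcal O((1+\sigma^2/u^2)\ln(2/\zeta))$ independent samples.*

**Lemma 13.** *Let $U$ be a uniformly random orthogonal matrix. Suppose finitely many products $Ug$ or $U^\top g$ are observed, each $g$ depending on earlier observations and on randomness independent of $U$. Let $V$ be the span of the vectors whose images under $U$ have been observed. Conditionally on the observations and that randomness, $U|_{V^\perp}$ is a uniformly random isometry onto $(UV)^\perp$.*

*Proof.* Use induction on the number of observations. Each one reveals the image or preimage of at most one new direction under a uniform isometry. By invariance, the restriction to the orthogonal complements remains uniform. ∎

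## C Proofs for Section 5

### C.1 Proof of Lemma 1

Drop the index $t$, mark new quantities with a prime, and write $e=y-c$ and $\eta=\lambda/(1+\lambda)$. The definitions in S4 give
$$
0<\lambda\le\theta\le1,\qquad \frac\lambda2\le\eta\le\frac12,\qquad\frac{\lambda\omega}{\bar r}=\theta-\lambda,\qquad\frac{\lambda^2\ell^2}{\bar r^2}\le\frac\theta{16}.\tag{4}
$$
Since S4 is reached, we have $\|e\|<r/2$, $\|y-x\|\le\kappa/L$ and $\langle g,y-v\rangle>5\tau$. Note also that $2\kappa D=\tau/2$ and $L=8\tau/\delta^2$.

**Part (a).** We have $r'=(1-\eta)r+\eta\omega$. So every point of $B(c',r')$ can be written as $(1-\eta)u+\eta v+w$, with $u\in B(c,r)$ and $\|w\|\le\eta\omega$. Since $\|v-u\|\ge\ell-2r$ and $\eta\le1/2$,
$$
\eta\omega\le\eta(1-\eta)\|v-u\|^q/R^{q-1}.
$$
Assumption 1 places the point in $\mathcal X$.

It remains to bound $\|x'-c'\|/r'$. If $r<\delta$, then
$$
\frac{\|x'-c'\|}{r'}=\frac{\|e\|}{r+\lambda\omega}\le\frac{\|e\|}r\le\frac12.\tag{5}
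$$
Suppose $r\ge\delta$. The constraint in S1 is inactive, so $8\tau e/r^2=-g-2L(y-x)$. Therefore
$$
8\tau\langle e,v-y\rangle/r^2\ge5\tau-2\kappa D\ge4\tau .
$$
Since $y-c'=(e-\lambda(v-y))/(1+\lambda)$, relation (4) yields
$$
\frac{\|x'-c'\|^2}{r'^2}=\frac{\|e-\lambda(v-y)\|^2}{r^2(1+\theta-\lambda)^2}\le\frac{\|e\|^2/r^2-\lambda+\theta/16}{(1+\theta-\lambda)^2}.\tag{6}
$$
The last numerator is at most $\frac14+\frac12(\theta-\lambda)\le\frac14(1+\theta-\lambda)^2$. This proves admissibility.

**Part (b).** Let $A$ be the change in the first two terms of the potential. If $r\ge\delta$, then $x'=y$, and (6) gives $A\le-4\tau\lambda+\tau\theta/4$.

If $r<\delta$, the second term does not increase, by (5). Since $\|\nabla f(y)-g\|\le2\kappa$, smoothness and (4) give
$$
A\le-\eta(5\tau-2\kappa D)+\frac L2\eta^2\ell^2\le-2\tau\lambda+4\tau\frac{\lambda^2\ell^2}{\delta^2}\le-2\tau\lambda+\frac{\tau\theta}4 .
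$$
This last bound therefore holds in both cases.

Next, $r'/r\ge(1+\theta-\lambda)/(1+\lambda)$. Using $u/2\le\ln(1+u)\le u$ on $[0,1]$, the logarithmic term changes by at most $\tau\lambda-\tau(\theta-\lambda)/2$. The total change is at most $-\tau\lambda/2-\tau\theta/4$.

Finally, $x'\ne y$ only when $r<\delta$. In that case $L\|x'-y\|^2\le L\lambda^2\ell^2\le L\delta^2\theta/16=\tau\theta/2$.

**Part (c).** Let $\gamma=(\bar r+\omega)/\ell$, so that $\theta=\min\{1,\gamma^2/16\}$. We have $\gamma\ge\delta/D$. We also have $\rho\ge\delta/2$, because $\delta\le D\le2R$. There are three cases.

- If $\ell\le4r$, then $\gamma\ge1/4\ge\delta/(8\rho)$.
- If $\ell\le2\rho$, then $\gamma\ge\delta/(2\rho)$.
- Otherwise $\ell-2r\ge\ell/2\ge\rho$. Then $\omega\ge(\ell/4)(\rho/R)^{q-1}=\ell\delta/(4\rho)$, so $\gamma\ge\delta/(4\rho)$.

Thus $\gamma\ge\max\{\delta/D,\delta/(8\rho)\}$. Both claimed lower bounds on $\theta$ are at most $1$, so they follow. ∎

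### C.2 Proof of Lemma 2

The objective in S1 is $2L$-strongly convex, and $x_t$ is feasible for it. Hence
$$
\langle g_t,y_t-x_t\rangle+\frac{4\tau}{r_t^2}\big(\|y_t-c_t\|^2-\|x_t-c_t\|^2\big)\le-2L\|y_t-x_t\|^2 .
$$
Smoothness and accuracy then give
$$
\mathcal P_t-\mathcal P(y_t,c_t,r_t)\ge\frac{3L}2\|y_t-x_t\|^2-\kappa\|y_t-x_t\|\ge L\|y_t-x_t\|^2-\frac{\kappa^2}{2L}.\tag{7}
$$
We use the identity $\kappa^2/L=\tau\delta^2/(128D^2)$ and consider the three kinds of iteration.

- If S2 halves the radius, the potential falls by a further $\tau(1-\ln2)\ge\kappa^2/L$.
- If S2 keeps the ball, then $L\|y_t-x_t\|^2>\kappa^2/L$, and (7) alone suffices.
- If S4 is executed, Lemma 1 gives a further decrease of $\tau\theta_t/4\ge\tau\theta_t/8+\kappa^2/L$.

The claim holds in each case. ∎

### C.3 Proof of Theorem 3

**Correctness.** If the initialization returns $v$, then $\|\nabla f(v)-g\|\le2\kappa$ and $v$ minimizes $\langle g,\cdot\rangle$. So $\mathcal G(v)\le2\kappa D\le\epsilon$. If S3 returns $y_t$, then $\mathcal G(y_t)\le5\tau+2\kappa D\le\epsilon$.

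**Initial potential.** Since $\eta\le1/2$, Assumption 1 makes the initial state admissible. We have $\langle g,v-x_{\rm init}\rangle\le0$ and $\|x_0-x_{\rm init}\|=\kappa/(2L)$. Therefore $f(x_0)\le f(x_{\rm init})+\kappa^2/L\le f(x_{\rm init})+\tau$.

Moreover, $r_0\ge(\kappa/L)^q/(4R^{q-1})$ and $LR/\kappa\le64LR^2/\epsilon$, and the latter quantity is at least $16$. It follows that
$$
\mathcal P_0-f_*\le\Delta+\tau\Big(1+\ln4+q\ln\frac{64LR^2}\epsilon\Big)\le\bar\Delta .
$$

**Counting.** Sum Lemma 2 and use $\mathcal P_t\ge f_*$. At most $4L\bar\Delta/\kappa^2=\bar T-2$ iterations fail to return, and $\sum_t\theta_t\le8\bar\Delta/\tau$. By Lemma 1(c), each execution of S4 has $\theta_t\ge1/(1024\mathcal K)$. So there are at most $2^{16}\mathcal K\bar\Delta/\epsilon$ such executions. The initialization and the final iteration add two calls to each oracle.

Finally, Lemmas 1(b) and 2 give
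$$
L\|x_{t+1}-x_t\|^2\le2L\|y_t-x_t\|^2+\tau\theta_t\le8(\mathcal P_t-\mathcal P_{t+1}),
$$
and we sum over $t$. ∎

### C.4 Proof of Corollary 4

First replace $x_{\rm init}$ by $v=\mathrm{LMO}(\nabla f(x_{\rm init}))$. Comparing $f$ with its linearization at $x_{\rm init}$, both at $v$ and at a minimizer, gives $f(v)-f_*\le LD^2$.

For $k=0,1,\dots$, run IBCG from $v$ with $L_k=2^k\epsilon/D^2$ in place of $L$. Abort the run if it exceeds either budget of Theorem 3 for the parameters $L_k$ and $\Delta=L_kD^2$. If it returns a point, compute that point's gap with one gradient and one LMO call, and stop if the gap is at most $\epsilon$.

Every run is feasible by Lemma 1(a). The first run with $L_k\ge L$ succeeds. Apart from additive constants, both budgets grow by a factor between $\sqrt2$ and an absolute constant from one run to the next. The total cost is therefore a constant multiple of the last budget. ∎

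### C.5 Proof of Theorem 5

The counting and step bounds of Theorem 3 hold up to the first inaccurate estimate. It suffices to show that such an estimate occurs with probability at most $\zeta$.

For (b), apply Lemma 12 at each of at most $\bar T$ points, with accuracy $\kappa$ and failure probability $\zeta/\bar T$.

For (a) and (c), consider the polygonal path $x_{\rm init},x_0,x_1,\dots$, which lies in $\mathcal X$. By Cauchy–Schwarz, its length up to the first inaccurate estimate is at most
$$
\frac\kappa L+\sqrt{\frac{8\bar T\bar\Delta}L}\le(1+\sqrt2\,\bar T)\frac\kappa L .
$$
Cut its edges into pieces of length at most $\kappa/L$. At most $J=\lceil3\bar T\rceil$ pieces are needed.

Group the pieces into epochs of $k$ pieces. At the start of an epoch, estimate the gradient within $\kappa/2$. For a finite sum, compute it exactly at cost $B_0=N$. For an expectation, use Lemma 12 with failure probability $\zeta/(2J)$, at cost $B_0=\tilde{\mathcal O}(1+\sigma^2/\kappa^2)$. Along each piece, add the average of $b$ fresh same-sample gradient differences.

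Each centered difference has norm at most $2\kappa$. The error accumulated in an epoch is thus a martingale with at most $kb$ increments of norm at most $2\kappa/b$. By Lemma 11, it reaches $\kappa/2$ with probability at most $2e^{-b/(32k)}$.

Choose $k=\lceil\sqrt{B_0}\rceil$ and $b=\lceil32k\ln(4J/\zeta)\rceil$. A union bound over epochs gives failure probability at most $\zeta$. The cost is at most $B_0\lceil J/k\rceil+2bJ=\tilde{\mathcal O}(B_0+\sqrt{B_0}\,\bar T)$. ∎

## D Proofs for Section 6

We write $a=(a_i)$ and $b=(b_i)$. The definition of $S$ and condition (3) imply
$$
W^{\frac{2q-1}{4q-4}}\le S\le C_qW^{\frac{2q-1}{4q-4}},\qquad m^{q/2}\le\sqrt W,\qquad m^{q/2}s\le S .\tag{8}
$$

### D.1 Proof of Lemma 6

**Part (a).** Work in the orthonormal coordinates $a_i,b_i,\sqrt Wt_k$. Second derivatives are understood almost everywhere.

The function $H$ is a sum of functions of disjoint pairs of variables, each with bounded Hessian. Since $\varphi'^2\le2\varphi$, we have $\|\nabla H\|^2\le4H$. Also $\Lambda''$ is bounded and vanishes on $(2,\infty)$. Hence $s^2\Lambda(H/s^2)$ has Hessian $\mathcal O(1)$.

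Each of $Y_k$, $\chi_k$, $\Psi(t_k)$ and $\Phi(t_k)$ has value $\mathcal O(1)$, gradient $\mathcal O(W^{-1/2})$ and Hessian $\mathcal O(W^{-1})$. The first sum in $G_k$ has value $\mathcal O(W)$, gradient $\mathcal O(\sqrt W)$ and Hessian $\mathcal O(1)$. By the product rule, each bracket in $f_0$ has Hessian $\mathcal O(1)$. Each variable occurs in at most three brackets, so $f_0$ is $\mathcal O(1)$-smooth.

We have $|f_0(0)|=\mathcal O(1)$ and $\|\nabla f_0(0)\|=\mathcal O(s)$. On $B(0,3S)$ this gives $|f_0|=\mathcal O(S^2)$ and $\|\nabla f_0\|=\mathcal O(S)$. The cutoff therefore preserves $\mathcal O(1)$-smoothness.

Finally, $f_0(0)\le0$, and $f_0\ge-10sS-2s^2-\mathcal O(mW)$ on $\hat{\mathcal X}$. By (8), $sS\le C_qW$.

**Part (b).** Let $d(x)=S-|z|-\Gamma(x)$. Both $d$ and $\Gamma$ are $C_q$-Lipschitz on $B(0,3S)$. Take $x^1,x^2\in\hat{\mathcal X}$ with midpoint $\bar x$. Let $\beta=|z^1-z^2|$, and let $\alpha$ be the distance between their $(\mathbf a,\mathbf b,\mathbf t)$ components.

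The parallelogram law and $q\ge2$ give
$$
\Big\|\frac{u+v}2\Big\|^q+\Big\|\frac{u-v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2 .
$$
Applying this to the two powers in $\Gamma$ yields $d(\bar x)\ge c_q\alpha^q/S^{q-1}$. Since $\max\{|z^1|,|z^2|\}=|\bar z|+\beta/2$, we also have $d(\bar x)\ge\beta/2-C_q\alpha$.

Use the first bound if $\beta\le4C_q\alpha$. Otherwise use the second, together with $\beta\le2S$. In either case, $d(\bar x)\ge c_q\|x^1-x^2\|^q/S^{q-1}$. The ball of radius $d(\bar x)/C_q$ around $\bar x$ lies in $\hat{\mathcal X}$, which proves the midpoint condition.

**Part (c).** Make the orthogonal change of variables $\mathbf p_\pm=(\mathbf a\pm U^\top\mathbf b)/\sqrt2$. Membership in $\hat{\mathcal X}$ depends only on $\|\mathbf p_+\|$, $\|\mathbf p_-\|$, $\|\mathbf t\|$ and $|z|$.

For $g\ne0$ the minimizer is unique by (b). Its components $\mathbf p_\pm$ and $\mathbf t$ are therefore multiples of $g_a\pm U^\top g_b$ and $g_t$. The multipliers and $z$ depend only on $g_z$ and the norms of these three vectors. Thus $\mathbf a$ is a known combination of $g_a$ and $U^\top g_b$, and $\mathbf b$ is a known combination of $Ug_a$ and $g_b$. ∎

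### D.2 Proof of Lemma 7

**Step 1: the block variables.** Let $F_k=-\partial f_0/\partial t_k$. The only negative contribution to $F_k$ is $-\Psi(t_{k-1})\Psi'(t_k)G_k$. It vanishes unless $1<t_k<2$, and it is at least $-(K-1)W$, because $G_k\le2W\|\Phi\|_\infty$. Hence
$$
F_k\ge W\Big[\Theta'(t_k)+\big(\Psi(t_{k+1})+\chi_k\Psi(Y_k)\big)\Phi'(t_k)\Big]\ge0,
$$
and $F_k=0$ when $t_k\ge6$.

Call $k$ *pushed* if $t_k<2$ and $F_k\ge W$, and let $I$ be the set of pushed indices. The display shows that
$$
t_k<2\ \text{ and }\ k\notin I\quad\Longrightarrow\quad|t_k|<1,\quad t_{k+1}<2,\quad\chi_k\Psi(Y_k)<1.\tag{9}
$$

**Step 2: test points.** For $e=(e_i)\ge0$ and $t'=(t'_k)$, define $x'$ by
$$
\mathbf a'=\sum_ie_i\mathbf u_i,\qquad\mathbf b'=U\mathbf a',\qquad\mathbf t'=\sqrt W\sum_kt'_k\mathbf w_k,\qquad z'=\Gamma(x')-S .
$$
We only use test points with $\sqrt2\|e\|\le C_1\sqrt W$ and $\|\mathbf t'\|\le C_1\sqrt{mW}$. These have $\Gamma(x')\le m^{q/2}s/10\le S$ by (8), so they are feasible.

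Since $z\ge\Gamma(x)-S$ and $\|\mathbf b-U\mathbf a\|\ge\|a-b\|$, the term $10sz$ contributes at least $10s\|a-b\|-E$ to $\langle\nabla f_0(x),x-x'\rangle$, where
$$
E=10s\,\frac{(\sqrt2\|e\|)^q+\|\mathbf t'\|^q-\|\mathbf t\|^q}{S^{q-1}} .
$$
The definition of $S$ gives
$$
10s\,(C_1\sqrt W)^q/S^{q-1}=\sqrt W/2.\tag{10}
$$

For the term involving $H$, put
$$
\pi_i=\Lambda'(H/s^2)\,\varphi'\big(a_i-\varphi(b_i-2)-4\big),\qquad\beta_i=\varphi'(b_i-2)\in[0,1].
$$
Since $\varphi'^2\le2\varphi$ and $\Lambda'=0$ on $[2,\infty)$, we have $\|\pi\|\le2s$. Since $\varphi(b_i-2)\ge b_i-3$, the condition $\pi_i>0$ implies $a_i-b_i>1$. In that case
$$
a_i-\beta_ib_i=(a_i-b_i)+(1-\beta_i)b_i\le(a_i-b_i)+3\le4(a_i-b_i).
$$
So $-s^2\Lambda(H/s^2)$ contributes
$$
\sum_i\pi_i\big[(1-\beta_i)e_i-(a_i-\beta_ib_i)\big]\ge\sum_i\pi_i(1-\beta_i)e_i-8s\|a-b\| .
$$
The term $\varphi(-a_i-1)$ contributes at least $\varphi'(-a_i-1)e_i$. Adding all contributions gives
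$$
\begin{aligned}
\mathcal G(x)\ge{}&2s\|a-b\|+\sum_i\big[\pi_i(1-\beta_i)+\varphi'(-a_i-1)\big]e_i\\
&+\sum_k\chi_k\big\langle\nabla_{a,b}G_k,\ (e,e)-(a,b)\big\rangle+\sum_kF_k(t'_k-t_k)-E .
\end{aligned}\tag{11}
$$

**Step 3: the case $I\neq\emptyset$.** We first show that at most $4|I|$ indices have $\chi_k\ne0$. Such an index has $t_{k-1}>1$ and $t_k<2$. By (9), either one of $k-1,k$ is pushed, or $t_{k-1}\ge2$ and $t_k<1$. Between two indices of the latter kind there is a $j$ with $t_j<2\le t_{j+1}$, and this $j$ is pushed. The count is therefore at most $2|I|+|I|+1\le4|I|$.

Take $e=0$ and $t'_k=C_1$ for all $k$. Each block with $\chi_k\ne0$ contributes at least $-12C_0W$ to (11). Indeed, it has $2W$ variables, each with partial derivative in $[0,C_0]$, and that derivative vanishes once the variable reaches $6$. The sum involving $F_k$ is at least $(C_1-2)W|I|$. By (8) and (10), $E\le m^{q/2}\sqrt W/2\le W/2$. Hence
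$$
\mathcal G(x)\ge(C_1-2-48C_0)W|I|-W/2\ge W/2 .
$$

**Step 4: the case $I=\emptyset$.** Let $k$ be the first index with $t_k<2$. It exists because $t_m<2$. By (9), $|t_j|<1$ for all $j\ge k$. So $\chi_k=1$, every other $\chi_j$ is zero, and $\Psi(Y_k)<1$.

Consequently, some link of block $k$ has $b_i<2$. Let $i$ be the first such link. Then $\partial G_k/\partial a_i=\Phi'(a_i)$ and $\beta_i=0$.

Take $t'_j=\min\{t_j,6\}$ for all $j$. Take $e=0$ outside block $k$ and $e=6$ on block $k$, except that $e_i=6+\sqrt W$. Then $\|\mathbf t'\|\le\min\{\|\mathbf t\|,6\sqrt{mW}\}$ and $\sqrt2\|e\|\le10\sqrt W$. Thus $E\le\sqrt W/2$ by (10). The sum involving $F_j$ vanishes, and every coordinate contributes nonnegatively to the $G_k$ term. So (11) gives
$$
\mathcal G(x)\ge2s\|a-b\|+\sqrt W\big[\pi_i+\varphi'(-a_i-1)+\Phi'(a_i)\big]-\sqrt W/2 .
$$

If $\|a-b\|\ge s$, the first term is at least $2\sqrt W$ and we are done. Otherwise $H\le\|a-b\|^2/2\le s^2$, so $\pi_i=\varphi'(a_i-4)$. The three terms in the bracket are at least $1$ when $a_i\ge5$, when $a_i\le-2$, and when $-2\le a_i\le5$, respectively. Again $\mathcal G(x)\ge\sqrt W/2$. ∎

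### D.3 Proof of Lemma 8

Let $i_1<\dots<i_T$ be the links $(k,j)$ with $j\le W/2$, so that $T=mW/2$. *Stage* $\nu$ is the part of the run after LMO answer $\nu-1$ and before LMO answer $\nu$. The algorithm stops in some stage $\nu\le T$.

In stage $\nu$, write $i=i_\nu=(k,j)$ and call the following coordinates *hidden*:
$$
a_{i'}\ (i'>i),\qquad b_{i'}\ (i'\ge i),\qquad t_{k'}\ (k'\ge k).
$$
In particular, $t_m$ is hidden in every stage.

**Local independence.** Suppose all hidden coordinates of $x$ have absolute value below $1/2$. Then $f_0$ does not depend on them near $x$, for the following reasons.

- In $H$, the summands with $i'>i$ vanish, and $\varphi(b_i-2)=0$.
- The terms $\varphi(-a_{i'}-1)$ with $i'>i$ and $\Theta(t_{k'})$ with $k'\ge k$ vanish.
- We have $\Psi(t_{k'})=0$ for $k'\ge k$. This removes all blocks after $k$, gives $\chi_k=\Psi(t_{k-1})$, and removes every term $\Psi(t_{k'+1})\Phi(t_{k'})$ that contains a hidden coordinate.
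- In $G_k$, the summands after link $i$ vanish. Also $Y_k\le2(j-1)/W<1$, so $\Psi(Y_k)=0$.

**A simulated run.** Answer LMO calls truthfully. Answer first-order queries using $\hat f$ with the currently hidden coordinates in $f_0$ set to zero. The real and simulated runs agree as long as every simulated query in $B(0,3S)$ has all hidden coordinates below $1/2$ in absolute value. Outside that ball, both runs return zero.

By Lemma 6(c), the simulation through stage $\nu$ uses only:

- the algorithm's random seed;
- the vectors $\mathbf u_{i'}$ for $i'\le i$ and $\mathbf w_{k'}$ for $k'<k$;
- the products $U\mathbf u_{i'}$ for $i'<i$, and two products with $U$ or $U^\top$ for each earlier LMO call.

Let $V$ be the subspace of Lemma 13 for these products, and let $P_V$ be its orthogonal projector. Then $\dim V\le2mW$.

**Hidden coordinates are small.** Let $x$ be a query or the output in stage $\nu$ of the simulation. Replace it by $0$ if it does not exist or lies outside $B(0,3S)$.

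Condition on the seed, on $U$, and on the vectors in the second item above. This determines $x$. Each remaining $\mathbf u_{i'}$ or $\mathbf w_{k'}$ is uniform on the unit sphere of a subspace of dimension at least $n-mW$. So every hidden coordinate other than $b_i$ has second moment at most $9S^2/(n-mW)$.

For the remaining coordinate, write
$$
b_i=\langle\mathbf b,UP_V\mathbf u_i\rangle+\langle\mathbf b,U(\mathbf u_i-P_V\mathbf u_i)\rangle .
$$
The earlier LMO queries were chosen before $\mathbf u_i$ was used. Thus $V$ is determined by the seed, $U$, the system $(\mathbf w_k)$ and the vectors $\mathbf u_{i'}$ with $i'<i$. It follows that $\mathbb E\|P_V\mathbf u_i\|^2\le2mW/(n-mW)$, which controls the first term. By Lemma 13, the second term has second moment at most $9S^2/(n-2mW)$.

Every hidden coordinate therefore has second moment $\mathcal O(S^2mW/n)$. Apply Markov's inequality and a union bound over at most $T$ stages, $M+1$ points per stage and $3mW$ coordinates. For the stated $n$, all these coordinates are below $1/2$ in absolute value with probability at least $3/4$. On that event the two runs coincide, and a feasible output has $t_m<1/2$. ∎

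### D.4 Proof of Theorem 9

Let $c>0$ be small in terms of $q$, and let $W$ be the largest even integer with $\sqrt W\le cQ^{1-1/q}$. For large $Q$ we have $W\ge2$ and $\sqrt W\ge cQ^{1-1/q}/2$. Put
$$
p^2=\frac{4L_0\epsilon}{L\sqrt W},\qquad\mathcal X=p\hat{\mathcal X},\qquad f(x)=\frac{4\epsilon}{\sqrt W}\,\hat f(x/p).
$$
Then $f$ is $L$-smooth. By Lemma 6(b), $\mathcal X$ is $(C_qpS,q)$-uniformly convex. By (8),
$$
(pS)^2\le C_q\frac\epsilon L(\sqrt W)^{q/(q-1)}\le C_q\,c^{q/(q-1)}R^2 .
$$
So Assumption 1 holds for small $c$.

Next take $m=\max\{1,\lfloor c'\Delta/(\epsilon\sqrt W)\rfloor\}$, with $c'$ small in terms of $q$ and $c$. Since $\Delta/\epsilon\le Q\le(2\sqrt W/c)^{q/(q-1)}$, condition (3) holds.

By Lemma 6(a), the initial suboptimality is at most $C_qm\epsilon\sqrt W$. If $m>1$, this is at most $\Delta$ by the choice of $c'$. If $m=1$, it is at most $C_qc\,\epsilon Q^{1-1/q}\le\Delta$.

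Finally,
$$
\frac{mW}2\ge\frac{c'\Delta\sqrt W}{4\epsilon}\ge\frac{cc'}8\cdot\frac\Delta\epsilon\,Q^{1-1/q}.
$$
Suppose the algorithm makes fewer LMO calls than this. By Lemmas 7 and 8, with probability at least $3/4$ its output is infeasible or has gap at least $2\epsilon$. Averaging over the random instance yields a fixed instance with the same property. ∎

### D.5 Proof of Proposition 10

A ball of radius $R/2$ is $(R,2)$-uniformly convex. Its chords have length at most $R$, so it is also $(R,q)$-uniformly convex for all $q\ge2$.

Take uniformly random orthonormal vectors $\mathbf w_1,\dots,\mathbf w_T$, and put $t_k=\langle x,\mathbf w_k\rangle$ and $t_0=2$. On the ball $B(0,b)$ with $b\ge12\sqrt T$, consider
$$
f_1(x)=-\sum_{k=1}^T\big[\Psi(t_{k-1})\Phi(t_k)+\Theta(t_k)\big],
$$
cut off outside the ball as in Section 6.1. This function is $L_1$-smooth for an absolute constant $L_1$, and its initial suboptimality is $\mathcal O(T)$.

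Each $\partial f_1/\partial t_k$ is nonpositive and vanishes for $t_k\ge6$. If $t_T<2$, the first index $k$ with $t_k<2$ has $\partial f_1/\partial t_k\le-1$. The feasible test point $6\sum_j\mathbf w_j+(b/2)\mathbf w_k$ then shows that the gap is at least $b/2$.

If $|t_k|<1/2$ for all $k>\nu$, then $f_1$ depends locally only on $t_1,\dots,t_{\nu+1}$. We can therefore simulate the run as in Appendix D.3, revealing one new $\mathbf w_k$ per stage. In sufficiently high dimension, each of the following holds with probability at least $3/4$.

- For (a), the $\nu$-th first-order query, if it lies within the cutoff radius, has $|t_k|<1/2$ for all $k>\nu$. The output counts as one more query.
- For (b), the $\nu$-th LMO answer, which is a known function of the query, has $|t_k|<1/2$ for all $k>\nu$. The same then holds throughout the convex hull of $0$ and the first $\nu$ answers.

So fewer than $T-1$ queries in (a), or calls in (b), leave a feasible output with $t_T<1/2$.

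Now take $b=LR^2/(16L_1\epsilon)$, $f(x)=(4\epsilon/b)f_1(2bx/R)$ and $T=\lfloor c\Delta b/\epsilon\rfloor$, for a small absolute constant $c$. Then $f$ is $L$-smooth with initial suboptimality at most $\Delta$, and $\Delta\le LR^2$ ensures $b\ge12\sqrt T$. Every feasible point with $t_T<2$ has gap at least $2\epsilon$. Since $T=\Omega(LR^2\Delta/\epsilon^2)$, both claims follow. ∎
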